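\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\A{{\bf A}} \def\D{{\bf D}} \def\G{{\bf G}} \def\I{{\bf I}}
\def\K{{\bf K}} \def\M{{\bf M}} \def\S{{\bf S}} \def\U{{\bf U}}
\def\X{{\bf X}} \def\Z{{\bf Z}}
\def\ba{{\bf a}} \def\be{{\bf e}} \def\f{{\bf f}} \def\g{{\bf g}}
\def\m{{\bf m}} \def\br{{\bf r}} \def\bu{{\bf u}} \def\bv{{\bf v}}
\def\w{{\bf w}} \def\x{{\bf x}} \def\y{{\bf y}} \def\z{{\bf z}}
\def\0{{\bf 0}} \def\1{{\bf 1}}
\def\EM{{\mathcal E}} \def\OM{{\mathcal O}} \def\VM{{\mathcal V}}
\def\RB{{\mathbb R}} \def\NB{{\mathbb N}}
\def\EB{{\mathbb E}} \def\PB{{\mathbb P}}
\def\bet{\boldsymbol{\beta}}
\def\Del{\boldsymbol{\Delta}}
\def\argmin{\mathop{\rm argmin}}
\def\lsr{\mathrm{lsr}}
\def\nnz{\mathrm{nnz}}

\begin{document}
\mainmatter

\title{Two Volume Samples Remove the Logarithm from
Leverage Score Based $\ell_2$ Regression}
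\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Volume Samples for $\ell_2$ Regression}
\institute{}
\maketitle

\begin{abstract}
Row sampling replaces a least squares regression (LSR) problem on a matrix
$\X\in\RB^{n\times d}$ by one with $c\ll n$ rows. Wang proved that independent
sampling by leverage scores is $(1+\epsilon)$-accurate with
$c=\OM(d\log d+d\epsilon^{-1})$. This sampler needs the first term. Later
algorithms avoid it by choosing and reweighting the rows one at a time with the
help of barrier functions.

We show that independent sampling and its weights can be kept. It suffices to
append two volume samples, of $d$ rows each, drawn without looking at the rest
of the sample. The expected loss is then within $1+\epsilon$ of optimal with
$c=d\epsilon^{-1}+12d$ rows on average, for $\epsilon\le1/8$. The number two is
exact: with one volume sample the $d\log d$ term remains. As consequences,
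$\OM(d\epsilon^{-1})$ rows can be selected, without access to the responses, in
time $\tilde\OM(\nnz(\X)+d^{\omega})$, and an unweighted estimator needs only
$\OM(\mu d\epsilon^{-1})$ rows when $\X$ has coherence $\mu$. Our sample need
not be a subspace embedding. The proof uses a Hardy inequality for volume
sampling in place of matrix concentration.
\end{abstract}

\section{Introduction}

Let $\X\in\RB^{n\times d}$ hold $n>d$ data points as its rows, and let
$\y\in\RB^n$ hold their responses. Least squares regression (LSR) asks for
\begin{equation}\label{eq:lsr}
\bet_\lsr=\argmin_{\bet\in\RB^d}\|\y-\X\bet\|_2^2 .
\end{equation}
A direct solver spends $\OM(nd^2)$ operations and reads every response. Row
sampling reduces both costs. One draws a matrix $\S$ with few rows, each a
multiple of a standard basis vector of $\RB^n$, and computes
\begin{equation}\label{eq:sketch}
\tilde\bet_\S=\argmin_{\bet\in\RB^d}\|\S\y-\S\X\bet\|_2^2 .
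\end{equation}
Throughout, the law of $\S$ depends on $\X$ but not on $\y$, so only the sampled
responses have to be observed. For every fixed $\y$ we want
\begin{equation}\label{eq:goal}
\|\y-\X\tilde\bet_\S\|_2^2\le(1+\epsilon)\,\|\y-\X\bet_\lsr\|_2^2
\end{equation}
in expectation or with large constant probability. As in \cite{wang}, we compare
methods on two counts.
\begin{itemize}
\item {\bf Running time:} the cost of producing $\S$ from $\X$.
\item {\bf Sample size:} the expected number $c$ of rows of $\S$ needed for
\eqref{eq:goal}.
\end{itemize}

\subsection{Contributions}

For independent sampling by leverage scores, Drineas, Mahoney and Muthukrishnan
\cite{dmm} obtained \eqref{eq:goal} with $c=\OM(d\epsilon^{-2}\log d)$. Wang
\cite[Theorem 1]{wang} reduced this, at success probability $0.8$, to
\[
c=\OM(d\log d+d\epsilon^{-1}).
\]
The logarithm comes from coupon collecting and cannot be removed for this
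sampler. Chen and Price \cite{cp} used a different sampler to reach
$c=\OM(d\epsilon^{-1})$, and showed that this order is optimal. The sharpest
published bound that we know is due to Dolbeault and Chkifa
\cite[Theorem 1.1]{dc}. Their expected loss ratio is
$1+r^{-1}(1-r^{-1/4})^{-7}$ with $r=(c+1)/d$, which for small $\epsilon$ amounts
to
\[
c=d\epsilon^{-1}+\Theta(d\epsilon^{-3/4}).
\]
The leading constant is optimal \cite[Remark 3.5]{dc}. Both of these samplers
are sequential. The distribution and the weight of each row depend on a
resolvent built from all earlier rows, and the algorithms invert a $d\times d$
matrix for every row they select.

We show that none of this adaptivity is needed. Algorithm~\ref{alg:main} takes
an independent leverage score sample with its usual weights and appends $2d$
rows, which depend neither on that sample nor on $\epsilon$. By
Theorem~\ref{thm:main}, it achieves \eqref{eq:goal} in expectation with
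\[
c=\max\{d\epsilon^{-1}+12d,\;20d\}.
\]
It costs no more, up to a constant, than the standard computation of the
leverage scores. After a preliminary round of sampling, it gives
$\OM(d\epsilon^{-1})$ rows in time $\tilde\OM(\nnz(\X)+d^\omega)$ for every
$\epsilon\in(0,1]$, where $\omega$ is a matrix multiplication exponent
(Theorem~\ref{thm:time}). For comparison, the inversions in \cite{cp,dc} alone
take of order $d^{\omega+1}\epsilon^{-1}$ operations. Thus the optimal sample
size is available in the running time of approximate leverage score sampling,
up to logarithmic factors.

Theorem~\ref{thm:lower} shows that the result fails with one volume sample. It
also shows that with two, the smallest singular value of the sampled basis can
tend to zero. The error analyses in \cite{wang,cp,dc} all bound this singular
value from below, so a different argument is required. Its main ingredient is
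the Hardy inequality of Lemma~\ref{lem:hardy}.

There are two further consequences. Uniform sampling needs
$\Theta(\mu d\log d+\mu d\epsilon^{-1})$ rows in the worst case at coherence
$\mu$ \cite{cp}. Two volume samples remove this logarithm as well, and the
estimator stays unweighted (Theorem~\ref{thm:uniform}). Next, Gittens and
Magdon-Ismail \cite{gm} attained the expected ratio $1+d/n$ while ignoring
$n/(d+\sqrt n)$ responses, and asked whether $\Omega(n)$ can be ignored.
Corollary~\ref{cor:unread} achieves this on average for $n\ge8d$.

\begin{algorithm}[tb]
\caption{Independent Sampling with Two Volume Samples.}
\label{alg:main}
\begin{small}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\X\in\RB^{n\times d}$, upper bounds $q_i\ge l_i$ on its
leverage scores, and $k>0$.
\STATE Draw two independent volume samples $\VM,\VM'\subseteq[n]$, each of size $d$.
\STATE Independently, draw $N_i\sim\mathrm{Poisson}(kq_i)$ for every $i\in[n]$.
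\STATE Set $m_i=N_i+\1[i\in\VM]+\1[i\in\VM']$.
\RETURN the matrix $\S$ having $m_i$ copies of the row $(kq_i)^{-1/2}\be_i^T$
for each $i$.
\end{algorithmic}
\end{small}
\end{algorithm}

\section{Preliminaries and Previous Work}

We write $[n]=\{1,\dots,n\}$ and $\NB=\{0,1,\dots\}$. The vector $\be_i$ is the
$i$-th standard basis vector of $\RB^n$, and $\nnz(\X)$ counts the nonzero
entries of $\X$. We assume that $\X$ has rank $d$. We also assume that it has no
zero rows, since these add the same amount to the loss of every $\bet$. Its
extreme singular values are $\sigma_{\max}(\X)$ and $\sigma_{\min}(\X)$, and
$\kappa(\X)$ is their ratio.

Let the columns of $\U\in\RB^{n\times d}$ be an orthonormal basis for the range
of $\X$, and let $\bu_i^T$ be the $i$-th row of $\U$. The {\it leverage scores}
$l_i=\|\bu_i\|_2^2$ lie in $(0,1]$ and sum to $d$. The {\it coherence} is
$\mu=(n/d)\max_il_i$. The optimal residual $\br=\y-\X\bet_\lsr$ satisfies
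$\U^T\br=\0$.

Running times count exact operations on real numbers. We fix any
$\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied, and hence
inverted, in time $\OM(d^\omega)$. The notation $\tilde\OM$ hides powers of
$\log n$.

The following samplers are relevant to this paper.
\begin{itemize}
\item {\bf Independent Sampling.}
The sampler of \cite{dmm,wang} keeps row $i$ with probability
$p_i=\min\{1,kl_i\}$ and gives its squared residual the weight $1/p_i$. Line 3
of Algorithm~\ref{alg:main}, with $q_i=l_i$, is the Poisson form of this rule.
It touches row $i$ with probability $1-e^{-kl_i}\le p_i$, independently of the
other rows.

\item {\bf Volume Sampling.}
A {\it volume sample} is a random $d$-subset $\VM$ of $[n]$ with
$\PB(\VM=J)=\det(\U_J)^2=\det(\X_J)^2/\det(\X^T\X)$, where the subscript selects
rows. It is the determinantal process with kernel $\K=\U\U^T$, meaning that
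$\PB(J\subseteq\VM)=\det\K_{J,J}$ for all $J$ \cite{lyons}. In particular
$\PB(i\in\VM)=l_i$. On its own it gives an expected loss ratio of at most $d+1$
\cite{dw}.

\item {\bf Leveraged Volume Sampling.}
Derezi\'nski, Warmuth and Hsu \cite{dwh1,dwh2} tilt independent sampling by a
determinant. They show that this is the same as adding one volume sample to an
independent sample, and they obtain an unbiased estimator from
$\OM(d\log d+d\epsilon^{-1})$ rows. A version of Poisson size appears in
\cite{der}. Nouy and Michel \cite{nm} proposed pooling independent repetitions
of such samples. Their guarantees keep the $d\log d$ term, although their
experiments need fewer rows. Algorithm~\ref{alg:main} pools two repetitions of
Poisson size. The idea of the sampler therefore comes from these papers, and our
contribution is its analysis.

\item {\bf Barrier Sampling.}
The samplers of \cite{cp,dc} descend from the sparsifier of Batson, Spielman and
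Srivastava \cite{bss}, as randomized by Lee and Sun \cite{ls}. For spectral
sparsification, \cite{ls} also groups the barrier steps into batches whose
number is a small power of $d$. The regression guarantees of \cite{cp,dc} are
stated for the sequential versions.
\end{itemize}

\section{Main Results}

Our first theorem bounds the error of Algorithm~\ref{alg:main}. A volume sample
spans $\RB^d$, so \eqref{eq:sketch} always has a unique solution.

\begin{theorem}[Leverage Score Sampling with Two Volume Samples]\label{thm:main}
Let $k\ge18$ and $q_i\ge l_i$ for all $i$. For every $\y\in\RB^n$, the output of
Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\EB\|\y-\X\tilde\bet_\S\|_2^2\;\le\;\|\br\|_2^2
+\frac1k\sum_{i=1}^n\frac{l_i}{q_i}\,r_i^2+\frac{10}{k^2}\|\br\|_2^2 .
\end{equation}
In particular, for $\epsilon>0$ and $k=\max\{18,\,10+\epsilon^{-1}\}$,
\begin{align}
\EB\|\y-\X\tilde\bet_\S\|_2^2&\le(1+\epsilon)\|\br\|_2^2,\label{eq:loss}\\
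\EB\|\bet_\lsr-\tilde\bet_\S\|_2^2&\le\frac{\epsilon\|\br\|_2^2}{\sigma_{\min}^2(\X)}
\le\epsilon\,\kappa^2(\X)(\gamma^{-2}-1)\|\bet_\lsr\|_2^2,\label{eq:coef}
\end{align}
where the last inequality holds for any $\gamma\in(0,1]$ with
$\|\U\U^T\y\|_2\ge\gamma\|\y\|_2$. With this $k$ and $q_i=l_i$, the expected
number of rows of $\S$ is $\max\{20d,\,d\epsilon^{-1}+12d\}$.
\end{theorem}

Replacing $\epsilon$ by $\epsilon/5$ and applying Markov's inequality to the
excess loss gives both conclusions of \cite[Theorem 1]{wang}, with the same
probability $0.8$, from $5d\epsilon^{-1}+\OM(d)$ rows. Equal values of $q_i$ give
the following counterpart of \cite[Theorem 2]{wang}.

\begin{theorem}[Uniform Sampling with Two Volume Samples]\label{thm:uniform}
Let $k=\max\{18,\,10+\epsilon^{-1}\}$. Draw a $\mathrm{Poisson}(k\mu d)$ number
of rows uniformly with replacement, and append two independent volume samples.
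Ordinary, unweighted least squares on the resulting list of rows satisfies
\eqref{eq:loss} and \eqref{eq:coef}.
\end{theorem}

\begin{corollary}\label{cor:unread}
Let $n\ge8d$, $q_i=l_i$ and $k=10+n/d$. Then \eqref{eq:loss} holds with
$\epsilon=d/n$, and the expected number of responses that are never read is at
least $n(1-d/n)^2e^{-1-10d/n}\ge0.08\,n$.
\end{corollary}

We turn to the cost of drawing the sample.

\begin{theorem}[Running Time]\label{thm:time}
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} with $q_i=l_i$, including the computation of
the scores, runs in time $\OM(nd^{\omega-1})$ plus $\OM(1)$ per row of $\S$.
\item[(b)] There is an algorithm that receives only $\X$ and $\epsilon\in(0,1]$
and has the following property for each $\y$. With probability at least $0.9$,
it stops within time $\tilde\OM(\nnz(\X)+d^\omega)$ and returns a sampling
matrix $\S$ with $\OM(d\epsilon^{-1})$ rows that satisfies \eqref{eq:goal}.
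\end{enumerate}
\end{theorem}

Finally, the second volume sample is necessary, and it does not work by making
$\S$ a subspace embedding.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $d$ be even and sufficiently large, let $2\le k\le\frac17\ln d$, and take
$q_i=l_i$.
\begin{enumerate}
\item[(a)] There are $\X$ and $\y$ with $\br\ne\0$ such that, if $\VM'$ is
omitted from Algorithm~\ref{alg:main}, then
$\|\y-\X\tilde\bet_\S\|_2^2\ge d^{1/4}\|\br\|_2^2$ with probability at least
$0.23$.
\item[(b)] There is an $\X$ for which the unmodified Algorithm~\ref{alg:main}
gives $\sigma_{\min}^2(\S\U)\le2d^{-1/3}$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

\section{Proof}

Section~\ref{sec:lemmas} collects the tools, and
Sections~\ref{sec:main}--\ref{sec:lower} prove the theorems in order.

The plan for Theorem~\ref{thm:main} is as follows. Adding row $i$ to the sample
divides its squared residual by $(1+g_i)^2$, where $g_i$ is large when the
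sample covers that row poorly. We must pay for both factors of $1+g_i$. One
volume sample pays for the first, through a change of measure
(Lemma~\ref{lem:tilt}). The other pays for the second, through
Lemma~\ref{lem:hardy}. That lemma leaves an energy term, which the symmetry
between the two samples allows us to absorb.

\subsection{Key Lemmas}\label{sec:lemmas}

\begin{lemma}[Deterministic Error Bound, cf.\ \cite{dmms,wang}]\label{lem:det}
Suppose that $\S\X$ has rank $d$, and let
$\z_\S=\argmin_\z\|\S(\br-\U\z)\|_2^2$. Then
$\X(\tilde\bet_\S-\bet_\lsr)=\U\z_\S$ and
\[
\|\y-\X\tilde\bet_\S\|_2^2=\|\br\|_2^2+\|\z_\S\|_2^2,\qquad
\|\bet_\lsr-\tilde\bet_\S\|_2^2\le\frac{\|\z_\S\|_2^2}{\sigma_{\min}^2(\X)} .
\]
For $\gamma$ as in Theorem~\ref{thm:main},
$\|\br\|_2^2\le\sigma_{\max}^2(\X)(\gamma^{-2}-1)\|\bet_\lsr\|_2^2$.
\end{lemma}

\begin{proof}
Substitute $\X\bet=\X\bet_\lsr+\U\z$ in \eqref{eq:sketch} and use $\U^T\br=\0$.
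For the last claim,
$\|\br\|_2^2=\|\y\|_2^2-\|\X\bet_\lsr\|_2^2\le(\gamma^{-2}-1)\|\X\bet_\lsr\|_2^2$.
\qed
\end{proof}

Put $s=k/2$, $\bv_i=\bu_i/\sqrt{q_i}$ and $\eta_i=r_i/\sqrt{q_i}$. Then
\begin{equation}\label{eq:normal}
0<\|\bv_i\|_2\le1,\quad \sum_iq_i\bv_i\bv_i^T=\I,\quad
\sum_iq_i\eta_i\bv_i=\0,\quad \sum_iq_i\eta_i^2=\|\br\|_2^2 .
\end{equation}
We describe a sample by its vector of multiplicities $\ba\in\NB^n$. Let $\nu$ be
the law under which the $a_i$ are independent $\mathrm{Poisson}(sq_i)$
variables, extended by zero outside $\NB^n$. For $\rho\ge0$ define
\[
\A=\A(\ba)=\rho\I+\sum_ia_i\bv_i\bv_i^T,\qquad
\pi_\rho(\ba)=\frac{\det\A(\ba)}{(s+\rho)^d}\,\nu(\ba).
\]
The parameter $\rho$ occurs only in the analysis, where it keeps $\A$
invertible. For $\rho>0$ we write $\alpha_i=\bv_i^T\A^{-1}\bv_i\le1/\rho$. Every
function of polynomial growth on $\NB^n$ is integrable under $\pi_\rho$.

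Part (a) of the next lemma is the Poisson form of the decomposition in
\cite{dwh2}. Part (b) is the Mecke identity, adjusted for the determinant.

\begin{lemma}[Tilted Poisson Law]\label{lem:tilt}
Each $\pi_\rho$ is a probability distribution.
\begin{enumerate}
\item[(a)] $\pi_0$ is the law of the sum of a draw from $\nu$ and the indicator
vector of an independent volume sample.
\item[(b)] If $\rho>0$, $\ba\sim\pi_\rho$, and $f$ has polynomial growth, then
for every $j$,
\begin{equation}\label{eq:mecke}
\EB\big[a_jf(\ba)\big]=sq_j\,\EB\big[(1+\alpha_j)f(\ba+\be_j)\big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The determinant of $\A$ is affine in each $a_i$. By independence, its mean under
$\nu$ is $\det(\rho\I+s\I)$, so $\pi_\rho$ has total mass one. The Poisson
probabilities satisfy
\begin{equation}\label{eq:poisson}
(a_j+1)\,\nu(\ba+\be_j)=sq_j\,\nu(\ba).
\end{equation}
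For $\rho=0$, the Cauchy--Binet formula gives
$\det\A=\sum_{|J|=d}\det(\U_J)^2\prod_{j\in J}a_j/q_j$. Together with
\eqref{eq:poisson} this yields
$\pi_0(\ba)=\sum_{|J|=d}\det(\U_J)^2\,\nu(\ba-\sum_{j\in J}\be_j)$, which is (a).

For $\rho>0$ we have $\det(\A+\bv_j\bv_j^T)=(1+\alpha_j)\det\A$. Hence
$(a_j+1)\pi_\rho(\ba+\be_j)=sq_j(1+\alpha_j)\pi_\rho(\ba)$. Multiplying by
$f(\ba+\be_j)$ and summing over $\ba$ gives (b).
\qed
\end{proof}

The next lemma says that a function cannot concentrate on the samples that cover
a direction $\bv$ poorly, unless it is sensitive to the insertion of single
rows. As in the classical proof of Hardy's inequality, we sum by parts and then
apply the Cauchy--Schwarz inequality.

\begin{lemma}[Hardy Inequality]\label{lem:hardy}
Let $\rho>0$ and $\ba\sim\pi_\rho$. Fix $\bv\in\RB^d$ with $\|\bv\|_2\le1$, and
let $F:\NB^n\to\RB$ have polynomial growth. Write $F^{+j}(\ba)=F(\ba+\be_j)$ and
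\[
h=\EB\big[F^2\,\bv^T\A^{-1}\bv\big],\qquad
\EM(F)=s\sum_jq_j\,\EB\big[(1+\alpha_j)(F^{+j}-F)^2\big].
\]
Then
\[
s\,h\;\le\;\EB F^2+(\sqrt s+1)\sqrt{h\,\EM(F)} .
\]
\end{lemma}

\begin{proof}
Let $\psi_j(\ba)=(\bv^T\A^{-1}\bv_j)(\bv_j^T\bv)$. We have
\[
\sum_jq_j\psi_j=\bv^T\A^{-1}\bv,\qquad
\sum_ja_j\psi_j=\bv^T\A^{-1}(\A-\rho\I)\bv\le1 .
\]
Moreover $(\A+\bv_j\bv_j^T)^{-1}\bv_j=\A^{-1}\bv_j/(1+\alpha_j)$, so
$\psi_j(\ba+\be_j)=\psi_j(\ba)/(1+\alpha_j)$. Applying \eqref{eq:mecke} to
$f=\psi_jF^2$ gives
\[
\EB F^2\ge\EB\sum_ja_j\psi_jF^2=s\sum_jq_j\,\EB\big[\psi_j(F^{+j})^2\big].
\]
Since $sh=s\sum_jq_j\EB[\psi_jF^2]$, it follows that
\begin{align*}
sh-\EB F^2
&\le s\sum_jq_j\,\EB\big[|\psi_j|\,|F^{+j}-F|\,(|F|+|F^{+j}|)\big]\\
&\le\sqrt{\EM(F)}\,\big(\sqrt{T_1}+\sqrt{T_2}\big),
\end{align*}
where
\[
T_1=s\sum_jq_j\,\EB\frac{\psi_j^2F^2}{1+\alpha_j},\qquad
T_2=s\sum_jq_j\,\EB\frac{\psi_j^2(F^{+j})^2}{1+\alpha_j}.
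\]
We have $\psi_j^2\le(\bv^T\A^{-1}\bv)\,\alpha_j\,(\bv_j^T\bv)^2$ and
$\sum_jq_j(\bv_j^T\bv)^2\le1$. Therefore $T_1\le sh$. For $T_2$, we apply
\eqref{eq:mecke} to $f=\psi_j^2F^2$ and use $|\bv_j^T\bv|\le1$:
\[
T_2=\EB\Big[F^2\sum_ja_j\psi_j^2\Big]
\le\EB\big[F^2\,\bv^T\A^{-1}(\A-\rho\I)\A^{-1}\bv\big]\le h .
\]
Substituting these two bounds proves the lemma.
\qed
\end{proof}

The last two lemmas are known and are used only for Theorem~\ref{thm:time}(b).

\begin{lemma}[Matrix Chernoff Bound \cite{tropp}]\label{lem:chernoff}
Consider finitely many independent positive semidefinite $d\times d$ matrices,
each of spectral norm at most $R$, whose sum has mean $\I$. The smallest
eigenvalue of the sum is below $1/2$ with probability at most $de^{-1/(8R)}$.
\end{lemma}

\begin{lemma}[Approximate Scores \cite{dmmw,cw,nn}]\label{lem:scores}
In time $\tilde\OM(\nnz(\X)+d^\omega)$ one can compute numbers $\tilde l_i$ that,
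with probability at least $0.99$, satisfy $l_i\le\tilde l_i\le3l_i$ for all $i$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
Fix $\rho\in(0,1]$. Let $\ba,\ba'$ be independent with law $\pi_\rho$, and put
$\m=\ba+\ba'$. Primes denote quantities built from $\ba'$. Define the following
functions of $\m$:
\[
\G=\A+\A'=2\rho\I+\sum_im_i\bv_i\bv_i^T,\qquad
\z(\m)=\G^{-1}\sum_im_i\eta_i\bv_i,
\]
\[
g_i=\bv_i^T\G^{-1}\bv_i,\qquad F_i(\m)=\eta_i-\bv_i^T\z(\m+\be_i).
\]
Thus $\z(\m)$ minimizes $\sum_im_i(\eta_i-\bv_i^T\z)^2+2\rho\|\z\|_2^2$, and
$F_i$ is the residual of row $i$ after one more copy of that row is inserted.
Both $\z$ and $F_i$ grow at most linearly in $\m$. Hence the quantities
\begin{gather*}
P=\sum_iq_i\EB\big[(1+\alpha_i')F_i^2\big],\qquad
H=\sum_iq_i\EB\big[\alpha_i(1+\alpha_i')F_i^2\big],\\
W=\sum_iq_i\EB\big[\alpha_i\alpha_i'F_i^2\big]
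\end{gather*}
are finite. Because $F_i$ depends only on $\ba+\ba'$, we may exchange $\alpha_i$
and $\alpha_i'$ in any of them.

\smallskip\noindent{\it Step 1: the loss in terms of $P$ and $W$.}
Subtracting the normal equations for $\m$ from those for $\m+\be_i$ gives
\begin{equation}\label{eq:update}
\Del_i(\m):=\z(\m+\be_i)-\z(\m)=F_i\,\G^{-1}\bv_i ,
\end{equation}
and therefore $\eta_i-\bv_i^T\z(\m)=(1+g_i)F_i$. Next,
\[
\frac1{g_i}=\min_{\x:\,\bv_i^T\x=1}\x^T(\A+\A')\x
\ge\frac1{\alpha_i}+\frac1{\alpha_i'} .
\]
It follows that $g_i\le\alpha_i'$ and that
$g_i\le\frac12\sqrt{\alpha_i\alpha_i'}\le\frac14(\alpha_i+\alpha_i')$. So
$(1+g_i)^2\le1+\frac12(\alpha_i+\alpha_i')+\frac14\alpha_i\alpha_i'$, and by
symmetry
\begin{equation}\label{eq:PW}
\EB\|\br-\U\z(\m)\|_2^2=\sum_iq_i\EB\big[(1+g_i)^2F_i^2\big]\le P+\frac W4 .
\end{equation}

\smallskip\noindent{\it Step 2: the total energy is at most $H$.}
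For fixed $\ba'$, let $\EM_i$ be the value of $\EM$ at the function
$\ba\mapsto F_i(\ba+\ba')$. Put $Q=\sum_iq_i\EB[(1+\alpha_i')\EM_i]$. For all
$i,j$ we have $F_i(\m+\be_j)-F_i(\m)=-\bv_i^T\Del_j(\m+\be_i)$. Hence
\begin{align*}
Q&=\sum_jq_j\,\EB\Big[(1+\alpha_j)\sum_isq_i(1+\alpha_i')
\big(\bv_i^T\Del_j(\m+\be_i)\big)^2\Big]\\
&=\sum_jq_j\,\EB\Big[(1+\alpha_j)\sum_ia_i'\big(\bv_i^T\Del_j(\m)\big)^2\Big],
\end{align*}
where the second line is \eqref{eq:mecke} applied to $\ba'$ with $\ba$ held
fixed. By \eqref{eq:update}, the inner sum is at most
$\Del_j^T\G\Del_j=g_jF_j^2\le\alpha_j'F_j^2$. Exchanging the two samples, we
conclude that
\begin{equation}\label{eq:energy}
Q\le\sum_jq_j\EB\big[(1+\alpha_j)\alpha_j'F_j^2\big]=H .
\end{equation}

\smallskip\noindent{\it Step 3: bounding $H$ and $W$.}
For fixed $i$ and $\ba'$, apply Lemma~\ref{lem:hardy} with $\bv=\bv_i$ to the
function $\ba\mapsto F_i(\ba+\ba')$. Multiply by $q_i(1+\alpha_i')$, average over
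$\ba'$, and sum over $i$. The Cauchy--Schwarz inequality and \eqref{eq:energy}
give
\[
sH\le P+(\sqrt s+1)\sqrt{HQ}\le P+(\sqrt s+1)H .
\]
As $s\ge9$, we have $s-\sqrt s-1\ge5s/9$. Since $H$ is finite, $H\le1.8\,P/s$.

Now repeat the argument with the multiplier $q_i\alpha_i'$. We have
$\sum_iq_i\EB[\alpha_i'F_i^2]\le H$ by symmetry, and
$\sum_iq_i\EB[\alpha_i'\EM_i]\le Q\le H$. Thus
\[
sW\le H+(\sqrt s+1)\sqrt{WH}.
\]
If $H=0$, then $W=0$. Otherwise $\xi=\sqrt{sW/H}$ satisfies
$\xi^2\le1+\frac43\xi$, so $\xi\le(2+\sqrt{13})/3$ and $\xi^2\le3.5$. In both
cases $W\le3.5\,H/s\le6.3\,P/s^2$. Since $k=2s$, \eqref{eq:PW} becomes
\begin{equation}\label{eq:rho}
\EB\|\br-\U\z(\m)\|_2^2\le\Big(1+\frac{6.3}{k^2}\Big)P .
\end{equation}

\smallskip\noindent{\it Step 4: letting $\rho\to0$.}
By \eqref{eq:mecke}, $sP=\EB\sum_ia_i'(\eta_i-\bv_i^T\z(\m))^2$. By symmetry,
\begin{equation}\label{eq:kP}
kP=\EB\sum_im_i\big(\eta_i-\bv_i^T\z(\m)\big)^2 .
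\end{equation}
The sum in \eqref{eq:kP} is at most $\sum_im_i\eta_i^2$, by comparison with
$\z=\0$. Also $\pi_\rho\le(1+1/s)^d\pi_1$, and $\pi_\rho\to\pi_0$ pointwise. By
Lemma~\ref{lem:tilt}(a), when $\ba,\ba'$ have law $\pi_0$, their sum is
distributed as the vector $\m$ of Algorithm~\ref{alg:main}. Whenever
$\pi_0(\ba)\pi_0(\ba')>0$, the matrix $\sum_im_i\bv_i\bv_i^T$ is invertible, so
$\z(\m)\to\z_\S$. We apply Fatou's lemma to the left side of \eqref{eq:rho} and
dominated convergence to \eqref{eq:kP}. For the sample of
Algorithm~\ref{alg:main} this gives
\begin{equation}\label{eq:transfer}
\EB\|\y-\X\tilde\bet_\S\|_2^2\le\Big(1+\frac{6.3}{k^2}\Big)\frac{\EB L}{k},
\qquad L=\min_\z\sum_im_i(\eta_i-\bv_i^T\z)^2 .
\end{equation}

\smallskip\noindent{\it Step 5: bounding $\EB L$.}
Let $\tau=\sum_il_i\eta_i^2=\sum_i(l_i/q_i)r_i^2\le\|\br\|_2^2$. We evaluate the
objective defining $L$ at $\x=k^{-1}\sum_iN_i\eta_i\bv_i$. By \eqref{eq:normal},
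$\EB\x=\0$ and
\[
\sum_iq_i\EB(\bv_i^T\x)^2=\EB\|\x\|_2^2
=\frac1k\sum_iq_i\eta_i^2\|\bv_i\|_2^2=\frac\tau k .
\]
The volume samples are independent of $\x$ and have marginals $l_i\le q_i$.
Together they contribute
\[
2\sum_il_i\,\EB(\eta_i-\bv_i^T\x)^2\le2\tau+\frac{2\tau}k .
\]
For the Poisson rows we use \eqref{eq:poisson} with $k$ in place of $s$.
Increasing $N_i$ by one adds $\eta_i\bv_i/k$ to $\x$, so
\begin{align*}
\EB\sum_iN_i(\eta_i-\bv_i^T\x)^2
&=k\sum_iq_i\,\EB\Big(\eta_i\big(1-\|\bv_i\|_2^2/k\big)-\bv_i^T\x\Big)^2\\
&\le k\Big(\|\br\|_2^2-\frac{2\tau}k+\frac{\tau}{k^2}+\frac\tau k\Big).
\end{align*}
Adding the two contributions, $\EB L/k\le\|\br\|_2^2+\tau/k+3\tau/k^2$. We
substitute this in \eqref{eq:transfer}. For $k\ge18$ we have
$3+6.3(1+k^{-1}+3k^{-2})<10$, which proves \eqref{eq:main}.

Finally, $k^{-1}+10k^{-2}\le(k-10)^{-1}$, so \eqref{eq:main} implies
\eqref{eq:loss}. Lemma~\ref{lem:det} then gives \eqref{eq:coef}. The expected
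number of rows is $k\sum_iq_i+2d$, which equals $(k+2)d$ when $q_i=l_i$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:unread}}

\begin{proof}
Take $q_i=\mu d/n\ge l_i$. A $\mathrm{Poisson}(k\mu d)$ number of uniform draws
produces independent $\mathrm{Poisson}(kq_i)$ counts. All rows of $\S$ carry the
same scale, which does not affect \eqref{eq:sketch}. So
Theorem~\ref{thm:uniform} follows from Theorem~\ref{thm:main}.

In the corollary $k\ge18$, so Theorem~\ref{thm:main} applies with
$\epsilon=d/n$. Response $i$ is unread with probability $\phi(l_i)$, where
$\phi(l)=(1-l)^2e^{-kl}$. On $[0,1]$ this is a product of nonnegative decreasing
convex functions, and is therefore convex. Jensen's inequality gives
$\sum_i\phi(l_i)\ge n\phi(d/n)$, which is the stated bound. Lastly,
$(7/8)^2e^{-9/4}>0.08$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

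\begin{proof}
(a) Working on blocks of $d$ rows, we compute $\Z=(\X^T\X)^{-1}$, the product
$\X\Z$, and the diagonal $l_1,\dots,l_n$ of $\K=\X\Z\X^T$ in time
$\OM(nd^{\omega-1})$. Drawing $N_i$ from exponential waiting times takes time
$\OM(1+N_i)$. The volume samples are drawn by block elimination, as in
\cite{poulson}. We give the details needed for the time bound.

Let $\VM$ be determinantal with kernel $\K$. Fix an index set $J$ and a subset
$J_0\subseteq J$, and let $\D$ be the diagonal indicator matrix of $J_0$. For
$T$ disjoint from $J$, inclusion--exclusion gives
\[
\PB\big(T\subseteq\VM,\ J\setminus\VM=J_0\big)
=(-1)^{|J_0|}\det(\K-\D)_{T\cup J,\,T\cup J}.
\]
Suppose the outcome $J\setminus\VM=J_0$ has positive probability. Taking
$T=\emptyset$ shows that $(\K-\D)_{J,J}$ is invertible. By Schur's determinant
formula, the conditional law on the remaining indices $\bar J$ is determinantal
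with kernel
\begin{equation}\label{eq:schur}
\K_{\bar J,\bar J}-\K_{\bar J,J}\big((\K-\D)_{J,J}\big)^{-1}\K_{J,\bar J}.
\end{equation}
Given an explicit $b\times b$ kernel, we can thus sample the first half of the
indices recursively, form \eqref{eq:schur}, and sample the second half
recursively. This makes two calls of half the size and $\OM(b^\omega)$ further
operations. As $\omega>2$, the total is $\OM(b^\omega)$.

For $\K=\X\Z\X^T$, we take the next block $J$ of at most $d$ rows, form
$\K_{J,J}=\X_J\Z\X_J^T$, and sample $\VM\cap J$ in this way. By
\eqref{eq:schur}, the conditional kernel has the same factored form, with $\Z$
replaced by $\Z-\Z\X_J^T((\K-\D)_{J,J})^{-1}\X_J\Z$. There are
$\lceil n/d\rceil$ blocks, and each costs $\OM(d^\omega)$.

\smallskip
(b) We use two stages, as in the analysis of active learning in \cite{cp}. Let
$C=10^5$ and $k_1=C(\ln d+\epsilon^{-1})$. Compute $\tilde l_i$ by
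Lemma~\ref{lem:scores}, and suppose that its guarantee holds. Keep each row
independently with probability $p_i=\min\{1,k_1\tilde l_i\}$ and scale it by
$p_i^{-1/2}$. Call the resulting matrix $\S_1$. Each of the following four
statements fails with probability at most $0.01$:
\begin{gather*}
\S_1\text{ has at most }300k_1d\text{ rows},\qquad
\|\S_1\br\|_2^2\le100\|\br\|_2^2,\\
\|\U^T\S_1^T\S_1\br\|_2^2\le100\|\br\|_2^2/k_1,\qquad
\sigma_{\min}^2(\S_1\U)\ge1/2 .
\end{gather*}
The first three follow from Markov's inequality. For the third, note that
$\U^T\br=\0$, so the mean is
$\sum_i(p_i^{-1}-1)l_ir_i^2\le\|\br\|_2^2/k_1$. The fourth follows from
Lemma~\ref{lem:chernoff} with $R=1/k_1$, after the deterministic terms with
$p_i=1$ are split into pieces of norm at most $R$.

Assume that all four hold, and let $\bet_1=\tilde\bet_{\S_1}$. The normal
equations give
\[
\|\X(\bet_1-\bet_\lsr)\|_2^2
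\le\frac{\|\U^T\S_1^T\S_1\br\|_2^2}{\sigma_{\min}^4(\S_1\U)}
\le\frac{400}{k_1}\|\br\|_2^2\le\frac\epsilon4\|\br\|_2^2 .
\]
If $\epsilon^{-1}\ge\ln d$, then $\S_1$ has $\OM(d\epsilon^{-1})$ rows and we
return it.

Otherwise $\S_1\X$ has $\OM(d\log d)$ rows. Run Algorithm~\ref{alg:main} on it,
with its exact leverage scores and $k=10+C\epsilon^{-1}$. Call the output $\S_2$
and return $\S=\S_2\S_1$. With probability at least $0.99$, $\S_2$ has at most
$100(k+2)d$ rows, and then this stage takes time $\OM(d^\omega\log d)$ by (a).
The optimal loss of the problem $(\S_1\X,\S_1\y)$ is at most
$\|\S_1\br\|_2^2$. By Theorem~\ref{thm:main} and Markov's inequality, with
probability at least $0.99$,
\[
\|\X(\tilde\bet_\S-\bet_1)\|_2^2\le2\|\S_1\X(\tilde\bet_\S-\bet_1)\|_2^2
\le\frac{200\,\epsilon}{C}\|\S_1\br\|_2^2\le\frac\epsilon4\|\br\|_2^2 .
\]
The triangle inequality and Lemma~\ref{lem:det} now give \eqref{eq:goal}. The
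failure probabilities add up to at most $0.07$, and neither stage reads $\y$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\begin{proof}
Name the standard basis vectors of $\RB^d$ as $\f_j,\g_j$ for $j\in[d/2]$. For a
parameter $t\in(0,1)$, block $j$ consists of the three rows
\[
\sqrt{1-t}\;\f_j^T,\qquad
(\g_j+\sqrt t\,\f_j)^T/\sqrt2,\qquad
(\g_j-\sqrt t\,\f_j)^T/\sqrt2 .
\]
We call the last two the {\it weak pair}. The Gram matrix of all the block rows
is $\I$. A volume sample of these rows takes two rows from each block,
independently across blocks, and takes the weak pair with probability $t$. All
$o(1)$ terms below are uniform in $k$.

\smallskip
(a) Let $t=d^{-2/3}$ and $\w=\sqrt{2/d}\sum_j\f_j$. Form $\X$ from the block rows
and two special rows, both equal to $\w^T/\sqrt6$. The special rows have
responses $1$ and $-1$, and all other responses are zero. Then $\bet_\lsr=\0$,
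$\|\br\|_2^2=2$ and $\X^T\X=\I+\w\w^T/3$. Consequently each special row has
leverage score $1/8$, each row of a weak pair has score at least $3/8$, and the
scores within a block sum to at most $2$.

By the Cauchy--Binet formula, $\VM$ avoids the special rows with probability
$1/\det(\X^T\X)=3/4$. We condition on this event, so that $\VM$ is a volume
sample of the block rows. Let $\M=\sum_im_i\x_i\x_i^T/l_i$, where the sum runs
over the block rows $\x_i^T$. This matrix is block diagonal and invertible. Let
$N$ be the number of draws of special rows, and let $B$ be the sum of their
responses. The normal equations read
$(\M+\frac43N\w\w^T)\tilde\bet_\S=\frac8{\sqrt6}B\w$, so
\begin{equation}\label{eq:bad}
\tilde\bet_\S=\frac{8B/\sqrt6}{1+\frac43N\,\w^T\M^{-1}\w}\;\M^{-1}\w .
\end{equation}
Put $h_j=\f_j^T\M^{-1}\f_j$. Then $\w^T\M^{-1}\w=(2/d)\sum_jh_j$ and
$\f_j^T\M^{-1}\w=\sqrt{2/d}\,h_j$.

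We first bound the denominator in \eqref{eq:bad}. Since
$\M\succeq\X_\VM^T\X_\VM$, the number $h_j$ is at most the sum of the squared
coefficients that express $\f_j$ in terms of the rows in $\VM$. This sum is
$1/t$ if $\VM$ contains the weak pair of block $j$, and $1/(1-t)$ otherwise.
Hence $\EB h_j\le2$. Also $N$ is $\mathrm{Poisson}(k/4)$. By Markov's
inequality, $\w^T\M^{-1}\w\le\ln d$ and $N\le\ln^2d$ with probability $1-o(1)$.

Call a block {\it bad} if $\VM$ contains its weak pair and $N_i=0$ for its three
rows. Blocks are bad independently, each with probability at least
$te^{-2k}\ge d^{-20/21}$. So a bad block exists with probability $1-o(1)$. In a
bad block $\f_j^T\M\f_j\le8t/3$, and thus $h_j\ge3/(8t)$.

Lastly, $|B|\ge1$ whenever $N$ is odd, which has probability
$(1-e^{-k/2})/2\ge(1-e^{-1})/2$. Removing the conditioning, all these events hold
together with probability at least $\frac38(1-e^{-1})-o(1)$, which exceeds
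$0.23$ for large $d$. When they hold, \eqref{eq:bad} gives, for a bad block $j$,
\[
\|\y-\X\tilde\bet_\S\|_2^2\ge\|\X\tilde\bet_\S\|_2^2
\ge(\f_j^T\tilde\bet_\S)^2
=\Omega\Big(\frac1{d\,t^2\ln^6d}\Big)
=\Omega\Big(\frac{d^{1/3}}{\ln^6d}\Big).
\]
For large $d$ this is at least $2d^{1/4}=d^{1/4}\|\br\|_2^2$.

\smallskip
(b) Let $t=d^{-1/3}$ and use only the block rows, so that we may take $\U=\X$.
Consider the event that both volume samples contain the weak pair of block $j$
and that $N_i=0$ throughout that block. These events are independent across
blocks, and each has probability $t^2e^{-2k}\ge d^{-20/21}$. With probability
$1-o(1)$, one of them occurs. For that $j$,
\[
\sigma_{\min}^2(\S\U)\le\|\S\U\f_j\|_2^2=\frac{4t}{k(1+t)}\le2d^{-1/3}.
\]
This completes the proof.
\qed
\end{proof}

\end{document}
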